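\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Bayesian Static Parameter Estimation for Partially Observed Diffusions at Nearly Quadratic Cost in the Number of Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns Bayesian inference for the static parameter and hidden states of a diffusion that is observed with noise at $n$ times and discretized by the Euler method. Jasra, Kamatani, Law and Zhou bounded the mean square error (MSE) of their multilevel particle MCMC estimator with a constant that depends on $n$. They conjectured that the constant is uniform in $n$, and hence that an MSE of $\mathcal{O}(\epsilon^2)$ costs $\mathcal{O}(n^2\epsilon^{-2}|\log\epsilon|^2)$. We show that this is false for their estimator, which can need exponentially many samples for an Ornstein--Uhlenbeck process. We then construct an unbiased estimator of the level differences whose MSE, for step $h$ and $N$ iterations, is at most $C\min\{1,n^2h\}/(\xi N)$. Here $\xi$ is the spectral gap of the chains and $C$ depends on neither $n$ nor the data. From it we obtain an algorithm with MSE $\mathcal{O}(\epsilon^2)$ and cost $\xi^{-1}n^2\epsilon^{-2}$, up to a power of a logarithm. The results cover dissipative uniformly elliptic diffusions on $\mathbb{R}^d$ with Lipschitz coefficients, and a class of degenerate diffusions. Neither contractivity nor filter stability is assumed. No algorithm improves the exponent of $n$ or of $1/\epsilon$ in all dimensions.
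\end{abstract}

\section{Introduction}

Diffusions observed with noise at discrete times are a standard class of hidden Markov models. Given data $y_{1:n}$, one wants the posterior expectation $\pi(\varphi)$ of a function of a static parameter $\theta$ and the hidden states $X_{0:n}$. The transition density is usually unavailable, so the diffusion is replaced by an Euler scheme with step $h_l=2^{-l}$. The resulting posterior $\pi_l$ can be sampled by particle MCMC \cite{andrieu}.

Multilevel Monte Carlo \cite{giles} lowers the cost by estimating separately the terms of
\begin{equation}\label{eq:tele}
\pi_L(\varphi)=\pi_{l_0}(\varphi)+\sum_{l=l_0+1}^L\{\pi_l(\varphi)-\pi_{l-1}(\varphi)\}.
\end{equation}
Jasra, Kamatani, Law and Zhou \cite{jklz} estimate a difference as follows. They drive two Euler schemes by one Brownian motion, weight the pair at each observation time by the larger of its two likelihoods, run particle MCMC on this model, and correct by self-normalized importance sampling. Their main result, Theorem 3.1, bounds the MSE after $N$ iterations by $C_nh_l^\beta/N$, where $\beta=1$ for a general Euler scheme. They conjecture that $C_n$ is bounded in $n$, and that an MSE of $\mathcal{O}(\epsilon^2)$ therefore costs $\mathcal{O}(n^2\epsilon^{-2}|\log\epsilon|^2)$.

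Their construction has since been used to remove the discretization bias \cite{chada}, with higher order schemes \cite{rk}, and for noiseless observations \cite{snj}. The variance bound of \cite[Theorem 8]{chada} again has an unspecified dependence on $n$. Time-uniform results are available for filtering with a known parameter. They concern the asymptotic variance of coupled particle filters \cite{jy}, and the Euler bias and single-level particle error \cite{dg}. We know of no multilevel bound for the joint posterior that is explicit and polynomial in $n$.

We prove four results.
\begin{enumerate}
\item A new estimator of $\pi_l(\varphi)-\pi_{l-1}(\varphi)$ is unbiased and has MSE at most $C\min\{1,n^2h_l\}/(\xi N)$, with $\xi$ a spectral gap and $C$ independent of $n$ (Theorem \ref{thm:main}). It needs only two independent single-level chains.
\item The conjectured cost is attainable, up to the power of the logarithm, for functions of $\theta$ and the whole path (Theorem \ref{thm:cost}).
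\item The estimator of \cite{jklz} does not attain it. Its constant $C_n$ and its cost can grow exponentially (Proposition \ref{prop:counter}).
\item Every algorithm has worst-case cost at least $c(n/\epsilon)^{2d/(d+2)}$ in dimension $d$ (Proposition \ref{prop:lower}).
\end{enumerate}

Several ingredients come from earlier work. Holding two levels together by a feedback term and a change of measure is the spring coupling of Fang and Giles \cite{fg}, which was used numerically for filtering in \cite{bal}. Our weight is the rejection probability of a replica exchange move \cite{geyer}. A related way to keep multilevel MCMC weights bounded, by splitting on the sign of the log-likelihood ratio, is in \cite{hqs}. We also use fixed-lag approximation \cite{ols}, randomized levels \cite{rg}, importance correction of an approximate chain \cite{vhf,chada}, and comparison of pseudo-marginal and marginal chains \cite{av}. The stability proof adapts the generalized couplings of \cite{hms}, with exponential drift conditions as in \cite{whiteley}. The lower bound uses the method of Bakhvalov \cite{bak}.

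Section \ref{sec:model} gives the model. Section \ref{sec:method} gives the estimators and the two theorems. Section \ref{sec:ex} contains the two negative results and examples satisfying the assumptions. The supporting estimates are proved in the appendices.

\section{Model}\label{sec:model}

For $\theta\in\Theta\subseteq\mathbb{R}^{d_\theta}$, with prior density $\varpi$, let
$$
dX_t=a_\theta(X_t)\,dt+b_\theta(X_t)\,dW_t,\qquad X_0\sim f_\theta,
$$
where $X_t,W_t\in\mathbb{R}^d$. We often drop the subscript $\theta$. Matrices carry the Frobenius norm. The following is in force throughout.

\begin{ass}\label{ass:diff}
There is $C_0\ge1$ such that, for all $\theta$ and $x$, the maps $a$ and $b$ are $C_0$-Lipschitz and
$$
|a(0)|+|b(x)|\le C_0,\qquad \langle x,a(x)\rangle\le C_0-|x|^2/C_0,\qquad \int e^{|z|}f_\theta(dz)\le C_0 .
$$
\end{ass}

The data $y_{1:n}$ are fixed and arbitrary. Observation $p$ has likelihood $g_p(X_p)=g_\theta(X_p,y_p)$. Write $Z(\theta)=\E_\theta\prod_{p=1}^ng_p(X_p)$, and let $\pi$ be the posterior of $(\theta,X_{0:n})$. Its $\theta$-marginal, also denoted $\pi$, is proportional to $\varpi Z$.

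The level $l$ Euler scheme is
$$
X_t=X_s+a(X_s)(t-s)+b(X_s)(W_t-W_s),\qquad s\in h_l\mathbb{Z},\quad s\le t\le s+h_l .
$$
It defines $Z_l$ and $\pi_l$ in the same way. The test functions form the class $\mathcal{L}_n$ of measurable $\varphi$ with
$$
|\varphi|\le1,\qquad |\varphi(\theta,x_{0:n})-\varphi(\theta,x'_{0:n})|^2\le\sum_{p=0}^n|x_p-x_p'|^2 .
$$
An evaluation of $\varphi$ costs $\mathcal{O}(n)$. Unit cost is charged for an arithmetic operation, an evaluation of a coefficient or density, and a draw from a normal, uniform, initial or proposal distribution.

\section{Method and Analysis}\label{sec:method}

\subsection{Method}\label{sec:coupling}

Fix $\theta$, a $d\times d$ matrix $\Gamma=\Gamma_\theta$ and an interval $[0,m]$. Other intervals with integer endpoints are treated by shifting time. Let $h=h_l$ and $l'\in\{l-1,l\}$. The algorithms use $l'=l-1$, and $l'=l$ appears only in proofs.

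Let $w=(w_i)$ and $w'=(w_i')$ be two sequences of increments over the intervals $[ih,(i+1)h]$. Let $X$ be the level $l$ path driven by $w$, and $X'$ the level $l'$ path driven by $w'$. They start from given points $x,x'$, or from a common point with law $f_\theta$. Put $e=X-X'$ and tie the increments together by
\begin{equation}\label{eq:tie}
w_i=w_i'+hu_i,\qquad u_i=-\Gamma e_{ih}.
\end{equation}
Since $u_i$ depends only on earlier increments, either sequence determines the other recursively, at cost $\mathcal{O}(m/h)$, and the map $w'\mapsto w$ has unit Jacobian. A sample point $\omega$ consists of the initial states and a pair $(w,w')$ satisfying \eqref{eq:tie}.

Let $\PP$ be the law of $\omega$ under which the $w_i$ are i.i.d.\ $\mathcal{N}(0,hI)$, and $\PP'$ the law under which the $w_i'$ are. Define probability measures
$$
\mu\propto\prod_{j=1}^mg_j(X_j)\cdot\PP,\qquad \mu'\propto\prod_{j=1}^mg_j(X_j')\cdot\PP' .
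$$
Then $X$ under $\mu$ and $X'$ under $\mu'$ follow the ordinary smoothing distributions at levels $l$ and $l'$. Moreover $d\mu/d\mu'\propto\exp(r)$, where
\begin{equation}\label{eq:r}
r=\sum_{j=1}^mr_j,\qquad r_j=\log\frac{g_j(X_j)}{g_j(X'_j)}+\sum_{i:\ j-1\le ih<j}\frac{|w_i'|^2-|w_i|^2}{2h}.
\end{equation}
The number $\mu'(\exp r)$ is the ratio of the two normalizing constants.

Let $F=\varphi(\theta,X_{0:m})$ and $F'=\varphi(\theta,X'_{0:m})$. For independent $\omega\sim\mu$ and $\omega'\sim\mu'$, set
\begin{equation}\label{eq:delta}
\Delta_l(\omega,\omega')=\rho\,\{F(\omega)-F(\omega')\}+F(\omega')-F'(\omega'),\qquad \rho=\big(1-e^{r(\omega')-r(\omega)}\big)_+ .
\end{equation}
No normalizing constant is involved. We measure the distance between two laws by
$$
\cH(\mu,\mu')=1-\Big(\int\sqrt{d\mu\,d\mu'}\Big)^2,
$$
which is equivalent to the squared Hellinger distance.

\begin{lemma}\label{lem:swap}
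Let $\mu,\mu'$ be any probability measures with $d\mu/d\mu'\propto e^r$, and let $|F|,|F'|\le1$. Then
$$
\E\Delta_l=\mu(F)-\mu'(F'),\qquad \E\Delta_l^2\le32\,\cH(\mu,\mu')+2\mu'(|F-F'|^2).
$$
\end{lemma}

\begin{proof}
Let $D$ and $\tilde D$ be the densities of $\mu\otimes\mu'$ and $\mu'\otimes\mu$ with respect to $\mu'\otimes\mu'$. Then $(1-\rho)D=D\wedge\tilde D$ is symmetric in $(\omega,\omega')$. Hence $\E[(1-\rho)\{F(\omega)-F(\omega')\}]=0$, which gives the mean. Using $(1-s)_+\le2(1-\sqrt s)_+$ and symmetry,
$$
\E\rho^2\le4\int\big(\sqrt D-\sqrt{\tilde D}\big)_+^2=2\int\big(\sqrt D-\sqrt{\tilde D}\big)^2=4\cH(\mu,\mu').
$$
The second claim follows.
\end{proof}

\subsubsection{Particle MCMC}\label{sec:pmcmc}

Take $m=n$ and the initial law $f_\theta$, and include $\theta\sim\varpi$ in $\omega$. The weighted laws $\mu,\mu'$ now have marginals $\pi_l,\pi_{l-1}$, and their density ratio is still proportional to $e^r$. Each is the target of an ordinary single-level particle marginal Metropolis--Hastings (PMMH) algorithm \cite{andrieu} whose particles store their increments on the grid of step $h_l$.

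Run two independent chains with kernels $K$ and $K'$. These may be the PMMH kernels, or any kernels whose outputs $\omega^i$ and $\omega'^i$ have laws $\mu$ and $\mu'$ in stationarity. The estimator is
\begin{equation}\label{eq:est}
E_l^N(\varphi)=\frac1N\sum_{i=1}^N\Delta_l(\omega^i,\omega'^i).
\end{equation}

\subsection{Multilevel Considerations}\label{sec:ml}

One can insert \eqref{eq:est} into \eqref{eq:tele}. This does not give quadratic cost, because a single PMMH iteration with $n$ particles and $h_l\le1/n$ already costs $n^3$. We therefore move the multilevel sum inside the likelihood estimate. The tuning parameters $L,S,k,J,N$ below are fixed in Section \ref{sec:return}.

For fixed $\theta$, an interval and a test function, define
\begin{equation}\label{eq:ml}
\widehat E=\sum_{l=l_0}^L\frac1{Sh_l}\sum_{i=1}^{N_l}\Delta_l^i,\qquad N_l\sim\mathrm{Poisson}(Sh_l).
\end{equation}
All variables are independent. For $l>l_0$ the $\Delta_l^i$ are copies of \eqref{eq:delta}, and $\Delta_{l_0}^i$ is the test function at a draw from the level $l_0$ smoother. The mean of $\widehat E$ is thus the level $L$ smoothing expectation. In the algorithm, the draws from $\mu$ and $\mu'$ are made approximately, by the sampler of Proposition \ref{prop:sample}.

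We use \eqref{eq:ml} to form three estimates.
\begin{itemize}
\item $\hat\varphi(\theta)$ is \eqref{eq:ml} for $\varphi$ on $[0,n]$, with initial law $f_\theta$.
\item $\hat Z(\theta)=\prod_{p=1}^n\hat c_p$, with independent factors. The factor $\hat c_p$ is \eqref{eq:ml} on $[(p-k)_+,p]$ for the test function $g_p(X_p)$, with the last weight $g_p$ replaced by $1$. The initial state has law $f_\theta$ if $p\le k$, and is the origin otherwise.
\item $\tilde Z(\theta)$ is the median of $J$ independent copies of $\hat Z(\theta)$.
\end{itemize}
Given a proposal density $Q$, the algorithm is as follows.
\begin{enumerate}
\item Draw $\theta^0$ and set $z^0=\tilde Z(\theta^0)$.
\item For $i=1,\dots,N$, write $(\theta,z)=(\theta^{i-1},z^{i-1})$. With probability $1/2$ put $\theta^*=\theta$, and otherwise draw $\theta^*\sim Q(\theta,\cdot)$. Draw $z^*=\tilde Z(\theta^*)$. Set $(\theta^i,z^i)=(\theta^*,z^*)$ with probability
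$$
1\wedge\frac{z^*\varpi(\theta^*)Q(\theta^*,\theta)}{z\,\varpi(\theta)Q(\theta,\theta^*)},
$$
where the ratio means $z^*/z$ if $\theta^*=\theta$. Otherwise keep $(\theta,z)$.
\item For each $i$, draw fresh independent estimates $v^i=\hat Z(\theta^i)/z^i$ and $\hat\varphi^i=\hat\varphi(\theta^i)$. Return the projection $\hat\pi(\varphi)$ of $\sum_iv^i\hat\varphi^i/\sum_iv^i$ onto $[-1,1]$.
\end{enumerate}
If a median is not positive, or the last denominator is zero, the algorithm returns $0$.

\subsection{Analysis}

The first two assumptions are required for all $\theta$, $p$ and $x,x',z\in\mathbb{R}^d$.
\begin{itemize}
\item[(\textbf{A1})] There is $G\ge1$ with $0<g_p(x)\le Gg_p(x')$, and $\log g_p$ is $C_0$-Lipschitz.
\item[(\textbf{A2})] $|\Gamma|\le C_0$, and there are $q\ge8$ and $\lambda\ge4\log(4G)/q$ with
$$
\big\langle x-x',\,a(x)-a(x')-b(z)\Gamma(x-x')\big\rangle+q|b(x)-b(x')|^2\le-\lambda|x-x'|^2 .
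$$
\item[(\textbf{A3})] The chains of Section \ref{sec:pmcmc} are stationary, and $K,K'$ have norm at most $1-\xi<1$ on centred square integrable functions.
\end{itemize}
(A1) is the likelihood assumption of \cite{jklz}, made uniform in the data and without regularity in $\theta$. (A2) says that feedback through the noise can pull two solutions together. It can be arranged for every uniformly elliptic model and for some degenerate ones (Section \ref{sec:lang}). (A3) follows from the minorization and reversibility assumed in \cite{jklz}; see Appendix A there.

From now on $C,c>0$ denote constants that depend only on $(d,C_0,G,q,\lambda)$ and may change from line to line. The level $l_0\ge1$ is that of Lemma \ref{lem:step} and depends on the same quantities.

\begin{theorem}\label{thm:main}
Assume (A1--3). For all $n,N\ge1$, all data, all $l>l_0$ and all $\varphi\in\mathcal{L}_n$, the estimator \eqref{eq:est} is unbiased and
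$$
\E\Big[\big(E_l^N(\varphi)-\{\pi_l(\varphi)-\pi_{l-1}(\varphi)\}\big)^2\Big]\le\frac{C\min\{1,n^2h_l\}}{\xi N}.
$$
If $\theta$ is known, $n^2h_l$ may be replaced by $nl^4h_l$.
\end{theorem}

\begin{proof}
Unbiasedness is Lemma \ref{lem:swap}. The kernel $K\otimes K'$ also has norm at most $1-\xi$ on centred functions, so summing covariances bounds the MSE by $2\E\Delta_l^2/(\xi N)$. Clearly $|\Delta_l|\le4$.

Conditioning on $\theta$ and using Proposition \ref{prop:main}, we have $\mu(r^2)+\mu'(r^2)\le Cn^2h_l$ and $\mu'(|F-F'|^2)\le Cnh_l$. Lemmas \ref{lem:swap} and \ref{lem:hel}(i) then give $\E\Delta_l^2\le Cn^2h_l$. For known $\theta$, use the last bound of Proposition \ref{prop:main} instead.
\end{proof}

For fixed $n$, the new estimator also has the rate of \cite{jklz} under the model assumptions of that paper alone. Indeed, take $\Gamma=0$. Then $r$ is the difference between the values of one bounded Lipschitz function at $X_{0:n}$ and $X'_{0:n}$, and $\mu,\mu'$ have bounded densities with respect to $\PP=\PP'$. Their assumption (A2) and the proof above give $C_nh_l^\beta/(\xi N)$.

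\subsection{A Return to Multilevel Considerations}\label{sec:return}

For the algorithm of Section \ref{sec:ml}, we replace (A3) by a condition on the ideal chain for $\theta$.
\begin{itemize}
\item[(\textbf{A4})] The Metropolis--Hastings kernel with target $\pi(d\theta)$ and proposal $Q$ has a Dirichlet form satisfying $\mathcal{E}(f)\ge\xi\Var_\pi(f)$ for all $f$, where $\xi\in(0,1]$. The law of $\theta^0$ is at most $C_0\pi$.
\end{itemize}

\begin{theorem}[Multilevel cost]\label{thm:cost}
Assume (A1), (A2) and (A4). Let $n\ge1$, $\epsilon\in(0,1)$ and $\Lambda=\log\{8n/(\xi\epsilon)\}$. The tuning parameters can be chosen so that, for every $\varphi\in\mathcal{L}_n$,
$$
\E\big[|\hat\pi(\varphi)-\pi(\varphi)|^2\big]\le C\epsilon^2,\qquad \E[\mathrm{COST}]\le C\,\xi^{-1}n^2\epsilon^{-2}\Lambda^C .
$$
\end{theorem}

\begin{proof}
With constants $C_1,C_2,C_3,C_4$ chosen large in this order, take
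$$
L=l_0+\lceil2\log_2(C_1n/\epsilon)\rceil,\quad k=\lceil C_1\Lambda^2\rceil,\quad S=C_2n\Lambda^7,\quad J=2\lceil C_3\Lambda\rceil+1,\quad N=\lceil\xi^{-1}\epsilon^{-2}\rceil .
$$
Run the sampler of Proposition \ref{prop:sample} with accuracy parameter $C_4\Lambda$.

\emph{Cost.} On an interval of length $m$, \eqref{eq:ml} has expected cost at most $\sum_lSh_l\cdot Cmh_l^{-1}\Lambda^C\le Cmn\Lambda^C$. Each of $\hat\varphi,\hat Z,\tilde Z$ therefore costs at most $Cn^2\Lambda^C$, and $\mathcal{O}(N)$ of them are needed.

\emph{The estimates at fixed $\theta$.} Suppose for now that all draws from $\mu,\mu'$ are exact. By Proposition \ref{prop:main} and Lemmas \ref{lem:swap} and \ref{lem:hel}(i),(iii),
$$
|\log Z_l(\theta)-\log Z_{l-1}(\theta)|+|\pi_l(\varphi|\theta)-\pi_{l-1}(\varphi|\theta)|\le Cn\sqrt{h_l}.
$$
The Euler scheme converges in probability for fixed $n$. Summing over $l>L$ shows that $\log Z_L(\theta)$ and $\pi_L(\varphi|\theta)$ are within $\epsilon/100$ of $\log Z(\theta)$ and $\pi(\varphi|\theta)$.

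The last bound of Proposition \ref{prop:main} gives
$$
\Var\widehat E=\sum_{l=l_0}^L\frac{\E\Delta_l^2}{Sh_l}\le\frac{CmL^5}{S},
$$
so $\Var\hat\varphi(\theta)\le1$.

To study $\hat Z/Z$ we may scale each $g_p$ to take values in $[1,G]$. Then $\E\hat c_p\ge1$ and $\Var\hat c_p\le CkL^5/S\le1/(100n)$. Write $Z_L=\prod_pc_p$, where $c_p$ is the level $L$ predictive likelihood of observation $p$. For $p\le k$ we have $\E\hat c_p=c_p$. For $p>k$, let $\chi_k$ be the function of Lemma \ref{lem:forget} for the interval $[p-k,p]$. Then $\E\hat c_p=\chi_k(0)$, while $c_p$ is the mean of $\chi_k(X_{p-k})$ under the smoother on $[0,p-1]$. Lemma \ref{lem:forget} and \eqref{eq:mom} give $|\E\hat c_p-c_p|\le Ce^{-c\sqrt k}\le\epsilon/(100n)$. By independence of the factors,
\begin{equation}\label{eq:Z}
\Big|\log\frac{\E\hat Z(\theta)}{Z(\theta)}\Big|\le\frac\epsilon{50},\qquad \frac{\Var\hat Z(\theta)}{(\E\hat Z(\theta))^2}\le e^{1/100}-1 .
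\end{equation}
Chebyshev's inequality gives $\hat Z\in[Z/2,2Z]$ with probability at least $3/4$. By Hoeffding's inequality, $\tilde Z$ lies outside this interval with probability at most $e^{-J/8}$.

\emph{An ideal algorithm.} Consider the algorithm that uses exact draws and projects every median onto $[Z/2,2Z]$. The expected number of draws is at most $CNJnS$. So the real and ideal algorithms can be coupled to agree outside an event of probability at most
$$
CNJnS\cdot ne^{-C_4\Lambda}+(N+1)e^{-J/8}\le\epsilon^2 .
$$
Both outputs are bounded, so it suffices to treat the ideal one.

Let $\nu_\theta$ be the law of the projected median divided by $Z(\theta)$, and put $t=z/Z(\theta)\in[1/2,2]$. The chain $(\theta^i,t^i)$ is reversible with respect to
$$
\bar\pi(d\theta,dt)=\pi(d\theta)\nu_\theta(dt)\,t/\bar t,
$$
where $\bar t\in[1/2,2]$ normalizes. Its initial law is at most $4C_0\bar\pi$. At the price of this factor in the MSE, we may assume that it is stationary.

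Each type of move has probability $1/2$, and $t/\bar t\ge1/4$. With $\bar f(\theta)=\int f(\theta,t)\nu_\theta(dt)$, Jensen's inequality shows that the Dirichlet form of the chain at $f$ is at least
$$
\frac18\Big\{\mathcal{E}(\bar f)+\int\Var_{\nu_\theta}f(\theta,\cdot)\,\pi(d\theta)\Big\}\ge\frac\xi8\Var_{\pi\otimes\nu}f\ge\frac\xi{32}\Var_{\bar\pi}f .
$$
By the spectral theorem, an average of $f$ over $N$ steps has variance at most $64\Var_{\bar\pi}(f)/(\xi N)$.

\emph{The ratio.} Put $A_0=N^{-1}\sum_iv^i$ and $A_1=N^{-1}\sum_iv^i\{\hat\varphi^i-\pi(\varphi)\}$. Given the chain, the summands are independent with bounded second moments. Hence both variances are at most $C/(\xi N)\le C\epsilon^2$. By \eqref{eq:Z}, the conditional mean of $v^i$ is $1/t^i$ times a factor in $[e^{-\epsilon/50},e^{\epsilon/50}]$. Thus $\E A_0\ge1/3$ and $|\E A_1|\le C\epsilon$. Considering the cases $A_0\ge1/6$ and $A_0<1/6$ separately,
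$$
|\hat\pi(\varphi)-\pi(\varphi)|\le6|A_1|+12|A_0-\E A_0| .
$$
Squaring and taking expectations completes the proof.
\end{proof}

When $\xi$ is bounded below in $n$, this is the cost conjectured in \cite{jklz}, with $|\log\epsilon|^2$ replaced by a power of $\log(n/\epsilon)$. That power depends on the constants of the model, and we do not obtain the value $2$. As in \cite{jklz}, mixing in $\theta$ is a hypothesis, and (A1) excludes unbounded log-likelihoods such as the Gaussian one.

\section{Examples}\label{sec:ex}

\subsection{Ornstein--Uhlenbeck process}

Both negative results use
$$
dX_t=-X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mathcal{N}(0,I),
$$
which satisfies (A2) with $\Gamma=0$, $\lambda=1$ and $q$ large. Let $\Theta=[0,1]\cup[2,3]$ with the uniform prior, and let $\varphi=\mathbf{1}_{[2,3]}(\theta)$, which is Lipschitz on $\Theta$. The observations are binary and all equal to $1$. For a Lipschitz function $\psi$ and a number $\bar\psi$, both bounded by $1$ in absolute value, set
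$$
g_\theta(x,1)=\tfrac14e^{\psi(x)}\quad(\theta\in[2,3]),\qquad g_\theta(x,1)=\tfrac14e^{\bar\psi}\quad(\theta\in[0,1]).
$$
Then (A1) holds.

\begin{proposition}\label{prop:counter}
Let $d=1$ and fix any base level $l_*\ge0$. There are $\psi,\bar\psi$ and $\delta>0$, independent of $n$, with the following property. Run the estimator of \cite{jklz} on levels $l_*,\dots,L$ with any stationary chains, independent sampling included. If the total number of samples is at most $e^{\delta n}/12$, its MSE is at least $1/3$. The same holds for its estimate of $\pi_{l_*+1}(\varphi)-\pi_{l_*}(\varphi)$. In particular, the constant in \cite[Theorem 3.1]{jklz} is at least $\lfloor e^{\delta n}/12\rfloor/3$.
\end{proposition}

\begin{proof}
At level $l$, $(X_p)$ is a centred Gaussian autoregression with coefficient $\alpha_l=(1-h_l)^{1/h_l}\le e^{-1}$ and stationary variance $v_l=2/(2-h_l)\le2$. Hence $\Var X_p=v_l-\alpha_l^{2p}(v_l-1)$ and
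$$
m_l\le\E\cos X_p\le m_l+e^{-2p},\qquad m_l=e^{-v_l/2}.
$$
The sequence $m_l$ is strictly increasing. Put
$$
s=m_{l_*+1}-m_{l_*},\quad t=s/9,\quad \delta=ts/3,\quad \psi=t\cos,\quad \bar\psi=t(m_{l_*}+2s/3).
$$
For $l>l_*$, and for the diffusion itself, Jensen's inequality gives $\log\E\exp\sum_p\psi(X_p)\ge n(\bar\psi+\delta)$.

At level $l_*$, $\sum_p\cos X_p$ is a Lipschitz function of $X_0$ and the standardized innovations, with constant $\sqrt{2n}/(1-e^{-1})\le\sqrt{6n}$. The Gaussian concentration inequality
\begin{equation}\label{eq:gauss}
\log\E e^{f}\le\E f+\mathrm{Lip}(f)^2/2
\end{equation}
gives $\log\E\exp\sum_p\psi(X_p)\le ntm_{l_*}+1+3t^2n=n(\bar\psi-\delta)+1$. Consequently
$$
\pi_{l_*}(\varphi)\le e^{1-\delta n},\qquad \pi_l(\varphi)\ge1-e^{-\delta n}\ \ (l>l_*),\qquad \pi(\varphi)\ge1-e^{-\delta n}.
$$

The coupled target of \cite{jklz} at level $l>l_*$ has weights $\max\{g_p(X_p),g_p(X_p')\}$. Given $\theta$, its normalizing constant equals $Z_l(\theta)$ on $[0,1]$ and is at least $Z_l(\theta)$ on $[2,3]$. It therefore gives $[0,1]$ probability at most $e^{-\delta n}$. By a union bound, with probability at least $1-e/12$, all base level samples have $\varphi=0$ and all coupled samples have $\varphi=1$. On this event each self-normalized difference is $1-1=0$, and the output is $0$. The two quantities being estimated are at least $1-(1+e)/12$. Finally, $(1-e/12)\{1-(1+e)/12\}^2>1/3$.
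\end{proof}

\begin{proposition}\label{prop:lower}
For each $d$ there are $c,\epsilon_0>0$ such that the following holds for all $n\ge1$ and $\epsilon\le\epsilon_0$. There is a finite family of models, differing only in $g$, that satisfy the assumptions of Theorem \ref{thm:cost} with $\xi=1/2$, $\theta^0\sim\varpi$ and constants depending only on $d$. Any randomized algorithm that accesses $g$ by point evaluations, and has MSE at most $\epsilon^2$ on the whole family, makes on some member an expected number of evaluations of at least
$$
c\,(n/\epsilon)^{2d/(d+2)}.
$$
\end{proposition}

\begin{proof}
Divide $[0,1]^d$ into $m=k^d$ equal cubes, and let $\psi_i$ be the distance to the complement of cube $i$. For $\sigma\in[-1,1]^m$, the function $\psi=\sum_i\sigma_i\psi_i$ is $1$-Lipschitz. Put $\ell(\sigma)=\log\E\exp\sum_p\psi(X_p)$.

The bound \eqref{eq:filt} and Lemma \ref{lem:ratio} pass to the diffusion as $l\to\infty$. By the first, the predictive density of $X_p$, a mixture of Gaussian transition densities, lies between two positive constants on $[0,1]^d$. By both, so does the smoothing density. Since $\partial_i\ell$ is the smoothing expectation of $\sum_p\psi_i(X_p)$,
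\begin{equation}\label{eq:deriv}
c\,s/\sqrt m\le\partial_i\ell\le C\,s/\sqrt m,\qquad s=nk^{-(d+2)/2}.
\end{equation}

Let $\sigma$ be uniform on $\{-1,1\}^m$ and take $\bar\psi=\E\ell/n$. The target is then $\Phi(\sigma)=1/(1+e^{\E\ell-\ell(\sigma)})$. Our family is $\mathcal{S}=\{\sigma:|\ell(\sigma)-\E\ell|\le1\}$. On it $\varpi/2\le\pi\le2\varpi$, so (A4) holds with $Q(\theta,\cdot)=\varpi$. By \eqref{eq:deriv} and the bounded differences inequality, $\PP(\mathcal{S}^c)\le2e^{-c/s^2}$. Suppose that $s$ is small. Changing $\sigma_i$ from $-1$ to $1$ never decreases $\Phi$, and it increases $\Phi$ by at least $cs/\sqrt m$ if either endpoint is in $\mathcal{S}$.

Suppose an algorithm has MSE at most $\epsilon^2$ and makes at most $m/8$ expected evaluations for each $\sigma\in\mathcal{S}$. Project its output onto $[0,1]$, and define the output as $0$ if it does not halt. An evaluation reveals at most one sign. Let $\mathcal{G}$ be generated by the random seed and the revealed signs, and let $A$ be the event that at most $m/2$ signs are revealed. Then $\PP(A\cap\mathcal{S})\ge\frac34\PP(\mathcal{S})\ge\frac12$. Given $\mathcal{G}$, the remaining signs are independent and uniform. On $A$, Bessel's inequality gives
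$$
\Var(\Phi|\mathcal{G})\ge\sum_{i\text{ not revealed}}\E[\sigma_i\Phi|\mathcal{G}]^2\ge cs^2\,\PP(\mathcal{S}|\mathcal{G})^2 .
$$
Taking expectations, $\epsilon^2+2e^{-c/s^2}\ge cs^2/4$. For $s$ below a constant, this forces $s\le C_*\epsilon$ for some $C_*$.

Now choose $k=\lfloor\{n/(2C_*\epsilon)\}^{2/(d+2)}\rfloor$. For $\epsilon_0$ small we have $k\ge1$ and $2C_*\epsilon\le s\le C\epsilon$, a contradiction. So more than $m/8$ evaluations are needed.
\end{proof}

Since $2d/(d+2)\to2$, neither exponent in Theorem \ref{thm:cost} can be replaced by a smaller one valid in all dimensions.

\subsection{Elliptic and Langevin SDEs}\label{sec:lang}

Suppose Assumption \ref{ass:diff} holds and $bb^\top\ge\sigma^2I$ for some $\sigma>0$. Replace $b$ by $(bb^\top)^{1/2}$. This matrix is still bounded and Lipschitz, and the laws of the diffusion and its Euler schemes are unchanged. With $\Gamma=\kappa I$, the left side of (A2) is at most $(C_0+qC_0^2-\kappa\sigma)|x-x'|^2$. So (A2) holds for $\kappa$ large, whatever $G$ is, after enlarging $C_0$ to bound $\Gamma$. This covers multiwell drifts with multiplicative noise.

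For a degenerate example, let $b$ be any constant matrix and $a_\theta(x)=-Ax+b\,\phi_\theta(x)$. Suppose that the eigenvalues of $A$ have positive real parts, and that $\phi_\theta$ is bounded and $C_0$-Lipschitz uniformly in $\theta$. After a linear change of variables, $\langle x,Ax\rangle\ge2\lambda|x|^2$ for some $\lambda>0$. With $\Gamma=\kappa b^\top$ and $e=x-x'$, the left side of (A2) is at most
$$
-2\lambda|e|^2+C_0|b^\top e|\,|e|-\kappa|b^\top e|^2\le-\lambda|e|^2
$$
when $\kappa\ge C_0^2/(4\lambda)$, for every $q$. This includes the kinetic Langevin equation whose potential gradient is $x$ plus a bounded Lipschitz function.

\appendix

\section{Technical Results}

Assume (A1--2). Fix $\theta$, take all levels at least $l_0$, and use the notation of Section \ref{sec:coupling}. We scale each $g_j$ to take values in $[1,G]$. Put $V(x)=(1+|x|^2)^{1/2}$ and
$$
B^l_{p,m}(x)=\E\Big[\prod_{j=p+1}^mg_j(X_j)\,\Big|\,X_p=x\Big]
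$$
for the level $l$ scheme. The superscript is omitted when only one level occurs.

The triple $(\bar\PP,\bar\mu,\bar X)$ stands for either $(\PP,\mu,X)$ or $(\PP',\mu',X')$, and $\bar x$ is the starting point of $\bar X$. Let $\cF_j$ be generated by $\omega$ up to time $j$. Given $\cF_j$, the remainder of $\omega$ under $\bar\mu$ has the law $\bar\mu$ for the interval $[j,m]$ and starting points $X_j,X_j'$. We write $\iota=l-l'\in\{0,1\}$. The symbol $\lesssim$ means inequality up to a factor $CV(x)^CV(x')^C$, where $x,x'$ are the starting points.

The two propositions rest on the four lemmas that follow them. Each of those lemmas uses only earlier lemmas and Appendix \ref{app:euler}.

\begin{proposition}\label{prop:main}
Let $l'=l-1$ and $m\ge1$. Let $X_0=X_0'$ be the origin or have law $f_\theta$. Then
$$
\mu(r^2)+\mu'(r^2)\le Cm^2h,\qquad \sum_{j=0}^m\mu'(|e_j|^2)\le Cmh,\qquad \cH(\mu,\mu')\le Cml^4h .
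$$
\end{proposition}

\begin{proof}
The first two bounds are in Lemma \ref{lem:mom}. For the third, fix $j$ and let $k=(m-j)\wedge\lceil Cl^2\rceil$ with $C$ large. By Lemma \ref{lem:hel}(iii) and \eqref{eq:rsum},
$$
|\log B^l_{j,j+k}(x)-\log B^{l-1}_{j,j+k}(x')|\lesssim|x-x'|+l^2\sqrt h .
$$
By \eqref{eq:trunc}, replacing $j+k$ by $m$ changes this difference by a constant plus an error of at most $C\sqrt h\,(e^{V(x)/4}+e^{V(x')/4})$. So for a suitable number $s_j$, the variable
$$
\psi_j=\log B^l_{j,m}(X_j)-\log B^{l-1}_{j,m}(X_j')-s_j
$$
satisfies, for either choice of $\bar X$,
$$
\psi_j^2\wedge1\le T_j:=CV(\bar X_j)^C\big\{|e_j|^2+l^4h\,e^{V(\bar X_j)/2}\big\}.
$$
Here we used that $|V(X_j)-V(X_j')|\le1$ if $|e_j|\le1$, and that $T_j\ge1$ otherwise.

Let $\cH_j$ be the distance $\cH$ between the conditional laws of $\omega$ up to time $j$, given $\cF_{j-1}$, under $\mu$ and $\mu'$. Their density ratio is proportional to $\exp(r_j+\psi_j)$. Apply Lemma \ref{lem:hel}(i), and then Lemma \ref{lem:mom} with starting points $(x,x')=(X_{j-1},X'_{j-1})$. This gives
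$$
\cH_j\lesssim|x-x'|^2+l^4h\,(e^{V(x)/2}+e^{V(x')/2}).
$$
Since $\cH_j\le1$, the same case distinction gives $\cH_j\le T_{j-1}$ for either choice of $\bar X$, after enlarging the constants in $T_{j-1}$. For the initial state, $\cH_0\le(\mu+\mu')(T_0)$. Lemma \ref{lem:mom} gives $\bar\mu(T_j)\le Cl^4h$, and Lemma \ref{lem:hel}(iv) completes the proof.
\end{proof}

\begin{proposition}\label{prop:sample}
Let the initial state be the origin or have law $f_\theta$. For every $\Lambda\ge2$, one can sample within total variation distance $Cme^{-\Lambda}$ of $\mu$ at cost at most $Cmh^{-1}\Lambda^C$. The same holds for $\mu'$.
\end{proposition}

\begin{proof}
By \eqref{eq:tie} it suffices to sample the initial state and the increments of a single-level smoother. Let $k=\lceil C\Lambda^2\rceil$ with $C$ large. From the current time $p$ and state $x$, sample the smoother on the window $[p,p+2k]$, keep the part on $[p,p+k]$, and repeat. When $p+2k\ge m$, sample and keep all of $[p,m]$. A random initial state is drawn as part of the first window, and the bounds below hold for that window with $V(x)$ replaced by a constant.

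Under the exact smoother, $V(X_p)>2\Lambda$ has probability at most $Ce^{-\Lambda}$ by \eqref{eq:mom}. By sequential coupling, it is enough to bound the error of one step by $Ce^{-\Lambda}$ when $V(x)\le2\Lambda$.

\emph{Truncation.} On $[p,p+k]$, the exact conditional law and the window law have density ratio proportional to $(B_{p+k,m}/B_{p+k,p+2k})(X_{p+k})$. By \eqref{eq:trunc}, Lemma \ref{lem:hel}(i) and \eqref{eq:mom}, their distance $\cH$ is at most $Ce^{V(x)-2c\sqrt k}\le e^{-2\Lambda}$. Their total variation distance is then at most $e^{-\Lambda}$.

\emph{A particle filter on one window.} Relabel the window as $[0,k']$, where $k'\le2k$. Let $\mu_*$ be its smoother and $B\ge1$ its normalizing constant. Run a bootstrap particle filter with $M$ particles $X_j^a$ and multinomial resampling. Select one trajectory, with its increments, according to the final weights. Put $\bar g_j=M^{-1}\sum_ag_j(X_j^a)$ and $\hat B=\prod_j\bar g_j\le G^{2k}$. The unbiasedness property \cite[Theorem 7.4.2]{delm} states that
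\begin{equation}\label{eq:unb}
\E[\hat B\,\mathbf{1}\{\text{selected trajectory}\in\cdot\}]=B\mu_*(\cdot).
\end{equation}

Define $U_0=B$ and $U_j=(\prod_{i<j}\bar g_i)\,M^{-1}\sum_a(g_jB_{j,k'})(X_j^a)$, so that $U_{k'}=\hat B$. Let $\E_{j-1}$ denote expectation given the particles before time $j$, with $\E_0=\E$. Then $\E_{j-1}U_j=U_{j-1}$. Hence $U_j/U_{j-1}$ is the average of the $M$ conditionally i.i.d.\ variables of mean one
$$
\frac{(g_jB_{j,k'})(X_j^a)}{\E_{j-1}(g_jB_{j,k'})(X_j^a)}\le CV(X_j^a)^C\,\E_{j-1}[V(X_j^a)^C].
$$
The inequality follows from Jensen's inequality and Lemma \ref{lem:ratio}.

Each resampling probability is at most $G/M$, so \eqref{eq:drift} gives $\E e^{V(X_j^a)}\le Ce^{2\Lambda}$. For $t\ge2$, the displayed variables therefore have $L^t$ norm at most $C(\Lambda+t)^C$. By the Marcinkiewicz--Zygmund inequality, averaging $M$ centred i.i.d.\ variables multiplies the $L^t$ norm by at most $C\sqrt{t/M}$. Applied conditionally, it gives
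$$
\|U_j/U_{j-1}-1\|_t\le C\sqrt{t/M}\,(\Lambda+t)^C .
$$
Take $t=Ck$ such that $2ke^{-t}\le G^{-2k}e^{-\Lambda}$. Then take $M\le C\Lambda^C$ such that the right side is at most $1/(4ek)$. Note that $(1\pm\frac1{4k})^{2k}\in[1/2,2]$. Markov's inequality and a union bound yield
\begin{equation}\label{eq:conc}
\PP(\hat B\notin[B/2,2B])\le G^{-2k}e^{-\Lambda}.
\end{equation}

\emph{Rejection.} Make a pilot run, with estimate $\hat B_0$. Then make up to $\lceil20\Lambda\rceil$ further runs, accepting each with probability $1\wedge\hat B/(4\hat B_0)$. Return the first accepted trajectory, or the last trajectory if none is accepted.

Except with probability $e^{-\Lambda}$, we have $\hat B_0\in[B/2,2B]$. In that case each run is accepted with probability at least $(1-e^{-2})/16\ge1/20$, so all are rejected with probability at most $e^{-\Lambda}$. The law of an accepted trajectory is proportional to the left side of \eqref{eq:unb} with $\hat B$ replaced by $\hat B\wedge4\hat B_0$. By \eqref{eq:conc}, this replacement removes mass at most $\E[\hat B;\hat B>2B]\le Be^{-\Lambda}$. The output is thus within $3e^{-\Lambda}$ of $\mu_*$. One window costs at most $Ch^{-1}\Lambda^C$, and there are at most $m$ windows.
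\end{proof}

\begin{lemma}\label{lem:hel}
Let $\mu,\mu'$ be any probability measures with $d\mu/d\mu'=e^r/z$ for a constant $z$, with $r$ integrable under both. Write $\cH=\cH(\mu,\mu')$.
\begin{itemize}
\item[(i)] $\cH\le\mu(r^2\wedge1)+\mu'(r^2\wedge1)$.
\item[(ii)] $\|\mu-\mu'\|_{\rm TV}^2\le\cH$, and $1-\|\mu-\mu'\|_{\rm TV}\ge\frac12\exp\{-\frac12\mu(|r|)-\frac12\mu'(|r|)\}$.
\item[(iii)] $\mu'(r)\le\log z\le\mu(r)$.
\item[(iv)] Let $\cF_0\subseteq\dots\subseteq\cF_m$ be a filtration ending in the full $\sigma$-field, with $\cF_{-1}$ trivial. Let $\cH_j$ be the distance between the two conditional laws on $\cF_j$ given $\cF_{j-1}$. Then $\cH\le\sum_{j=0}^m(\mu+\mu')(\cH_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) $\cH$ is the squared sine of the angle between $e^{r/2}$ and $1$ in $L^2(\mu')$. These vectors have squared norms $z$ and $1$, so $(z\vee1)\cH\le\mu'((e^{r/2}-1)^2)$. Now use $(e^{r/2}-1)^2\le(1+e^r)(r^2\wedge1)$.

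(ii) The first bound is the Cauchy--Schwarz inequality applied to $|\sqrt{d\mu}-\sqrt{d\mu'}|(\sqrt{d\mu}+\sqrt{d\mu'})$. It implies $1-\|\mu-\mu'\|_{\rm TV}\ge(1-\cH)/2$. Since $1-\cH=\mu'(e^{r/2})\mu(e^{-r/2})$, Jensen's inequality gives the second.

(iii) Apply Jensen's inequality to $z=\mu'(e^r)$ and $1/z=\mu(e^{-r})$.

(iv) Let $D_j$ be the density $d\mu/d\mu'$ on $\cF_j$. Telescoping gives
$$
\cH/2\le1-\mu'(\sqrt{D_m})=\sum_j\mu'\Big(\sqrt{D_{j-1}}\,\big(1-\sqrt{1-\cH_j}\big)\Big).
$$
Use $\sqrt{D_{j-1}}\le(1+D_{j-1})/2$ and $1-\sqrt{1-\cH_j}\le\cH_j$.
\end{proof}

\begin{lemma}\label{lem:ratio}
For all $p\le m$ and all $x,x'$, we have $B_{p,m}(x)\le CV(x)^CV(x')^CB_{p,m}(x')$.
\end{lemma}

\begin{proof}
Write $B_p=B_{p,m}$, and set $g_p=B_p=1$ for $p>m$. By \eqref{eq:lin} there is a constant $R_0\ge1$ such that, starting from $x$, the event $V(X_j)\le R_0$ has probability at least $1/2$ in two cases: when $j=1$ and $V(x)\le R_0$, and when $j\ge C\log V(x)$.

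Let $\underline B_p=\inf_{V\le R_0}B_p$. The first case gives $\underline B_{p+1}\le2\underline B_p$. With $U=V^{s_0}$ as in \eqref{eq:drift}, put
$$
D=\sup_{p,x}\frac{B_p(x)}{\underline B_p\,U(x)}\le G^m .
$$
We first show that $D\le C$. If $U(x')$ exceeds a suitable constant $R_1$, then \eqref{eq:drift} gives
$$
B_p(x')\le GD\underline B_{p+1}\,\frac{U(x')}{4G}\le\tfrac12D\underline B_pU(x').
$$

Now let $U(x')\le R_1$ and $V(x)\le R_0$. Use the construction of Section \ref{sec:coupling} on $[p,m]$ with $l'=l$, starting from $(x,x')$. For $A\ge1$, let $\tau$ be the first $j\in\{1,\dots,m-p\}$ with $\zeta_{p+j}>A/j^2$, where $\zeta$ is given by Lemma \ref{lem:step} under $\PP'$. Put $\tau=\infty$ if there is none. That lemma and Markov's inequality give
$$
\PP'(\tau=j)\le CA^{-q}j^{2q}(4G)^{-2j}.
$$
Let $\Pi'=\prod_{j=p+1}^mg_j(X_j')$. On $\{\tau=\infty\}$ we have $|r|\le CA^2$, so
$$
\E'[\Pi';\tau=\infty]\le e^{CA^2}\E'[\Pi'e^r]=e^{CA^2}B_p(x).
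$$
By \eqref{eq:drift}, $\E'[U(X'_{p+j})^2]\le C$. The Markov property and the Cauchy--Schwarz inequality give
$$
\E'[\Pi';\tau=j]\le G^jD\underline B_{p+j}\,\E'[U(X'_{p+j});\tau=j]\le CD\underline B_p\,A^{-q/2}j^q2^{-j}.
$$
Choose the constant $A$ so that these terms sum to at most $D\underline B_p/2$. Taking the infimum over $x$, we get $B_p(x')\le(C+D/2)\underline B_p$. The two ranges of $x'$ together give $D\le C+D/2$. Since $D$ is finite, $D\le C$.

For a lower bound, let $j=\lceil C\log V(x)\rceil$. The second case above gives $B_p(x)\ge\underline B_{p+j}/2$. Also
$$
\underline B_p\le B_p(0)\le G^jD\underline B_{p+j}\,\E[U(X_j)\,|\,X_0=0]\le CG^j\underline B_{p+j}.
$$
Thus $cV(x)^{-C}\le B_p(x)/\underline B_p\le CV(x)^C$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:mom}
There is a constant $\kappa<1$ such that, for $0\le j\le m$ and $s\ge0$, with $r_0=0$ and with the other constants also depending on $s$,
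\begin{gather}
\bar\mu(V(\bar X_j))\le C\{1+2^{-j}V(\bar x)^C\},\qquad \bar\mu\big(V(\bar X_j)^se^{V(\bar X_j)/2}\big)\le CV(\bar x)^Ce^{V(\bar x)/2},\label{eq:mom}\\
\bar\mu(V(\bar X_j)^s|e_j|^2)+\bar\mu(r_j^2)\lesssim\kappa^{2j}|x-x'|^2+\iota h,\label{eq:err}\\
\bar\mu(r^2)\lesssim|x-x'|^2+\iota m^2h.\label{eq:rsum}
\end{gather}
For a common initial state with law $f_\theta$, the same bounds hold with $x=x'=0$ on the right.
\end{lemma}

\begin{proof}
Let $\eta_j$ be $\bar\PP$ weighted by $\prod_{i=1}^jg_i(\bar X_i)$ and normalized. For $\cF_j$-measurable $F\ge0$ we have $\eta_j(F)\le G\eta_{j-1}(\bar\E[F|\cF_{j-1}])$. Iterating with \eqref{eq:drift} gives
\begin{equation}\label{eq:filt}
\eta_j(U(\bar X_j))\le2^{-j}U(\bar x)+C_U\qquad\text{for }U=e^V\text{ and }U=V^s,\ s\ge s_0 .
\end{equation}
Iterating with Lemma \ref{lem:step}(ii), and using $G(4G)^{-2}\le1/2$, gives for $j\ge1$
\begin{equation}\label{eq:zeta}
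\eta_j(|e_j|^q)+\eta_j(\zeta_j^q)\lesssim2^{-j}|x-x'|^q+\iota h^{q/2}.
\end{equation}

On $\cF_j$, the density of $\bar\mu$ with respect to $\eta_j$ is $B_{j,m}(\bar X_j)/\eta_j(B_{j,m}(\bar X_j))$. By Jensen's inequality and Lemma \ref{lem:ratio}, it is at most $CV(\bar X_j)^C\eta_j(V(\bar X_j)^C)$. The Cauchy--Schwarz inequality and \eqref{eq:filt} now give
$$
\bar\mu(V(\bar X_j)^sF)\le C\{1+2^{-j}V(\bar x)^C\}\,\eta_j(F^2)^{1/2}.
$$
The choices $F=1$ and $F=e^{V(\bar X_j)/2}$ yield \eqref{eq:mom}.

The bound \eqref{eq:err} is trivial for $j=0$. For $j\ge1$, take $F=\zeta_j^2+\zeta_j^4$ and put $t=\eta_j(\zeta_j^q)^{1/q}$. Since $q\ge8$ and $t\lesssim1$, we have $\eta_j(F^2)^{1/2}\le t^2+t^4\lesssim t^2$. Then \eqref{eq:zeta} gives \eqref{eq:err} with $\kappa=2^{-1/q}$. Minkowski's inequality gives \eqref{eq:rsum}.

For a random initial state the argument is unchanged, with $e_0=0$ and with $U(\bar x)$ replaced by $f_\theta(U)\le C$.
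\end{proof}

\begin{lemma}\label{lem:forget}
For $k\ge1$ let $\chi_k=B_{0,k}/B_{0,k-1}$, which takes values in $[1,G]$. Then $|\chi_k(x)-\chi_k(0)|\le Ce^{V(x)/4-c\sqrt k}$. Consequently, for $m\ge k$,
\begin{equation}\label{eq:trunc}
\Big|\log\frac{B_{0,m}(x)}{B_{0,k}(x)}-\log\frac{B_{0,m}(0)}{B_{0,k}(0)}\Big|\le Ce^{V(x)/4-c\sqrt k}.
\end{equation}
\end{lemma}

\begin{proof}
The second claim follows by summing the first over $k+1,\dots,m$. For the first, put $R=\sqrt k$. We may assume that $k$ is large and $V(x)\le R/4$, since otherwise the bound is trivial for $c\le1/16$.

Under the smoother on $[0,k]$, $(X_j)$ is a time-inhomogeneous Markov chain. The mean of $1/g_k(X_k)$ for this chain started at $x$ is $1/\chi_k(x)$. Let
$$
\mathsf{d}(z,z')=1\wedge R^{C_1}|z-z'|,\qquad T=\lceil C_2\log R\rceil,
$$
with $C_1$ and then $C_2$ large. We claim that, from any time at most $k-2T$ and any states with $V(z),V(z')\le R$, two copies of the chain can be coupled over $2T$ steps so that the expected distance is at most $(1-c)\mathsf{d}(z,z')$.

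Suppose $\mathsf{d}(z,z')<1$. Form $\mu,\mu'$ on the remaining interval with $l'=l$ and starting points $z,z'$. Draw $(\omega,\omega')$ from a maximal coupling, and use $X(\omega)$ and $X'(\omega')$ as the two copies. By Lemma \ref{lem:hel} and \eqref{eq:rsum}, $\PP(\omega\ne\omega')\le CR^C|z-z'|$. When $\omega=\omega'$, the copies differ by $e(\omega')$. By \eqref{eq:err}, the expected distance after $2T$ steps is at most
$$
CR^C(R^{-C_1}+\kappa^{2T})\,\mathsf{d}(z,z')\le\mathsf{d}(z,z')/2 .
$$

Suppose $\mathsf{d}(z,z')=1$. Run the copies independently for $T$ steps. By \eqref{eq:mom}, with probability at least $1/4$ both then lie in $\{V\le C\}$. From there use the maximal coupling above for $T$ steps. By Lemma \ref{lem:hel}(ii) and \eqref{eq:rsum}, $\omega=\omega'$ with probability at least a constant $c_1>0$. By \eqref{eq:err}, this event contributes at most $CR^{C_1}\kappa^T\le c_1/2$ to the expected distance. Overall the expected distance is at most $1-c_1/8$, which proves the claim.

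Start two copies from $x$ and $0$, and run them independently for $k\bmod2T$ steps. Then apply the claim on successive blocks, continuing independently if a copy begins a block outside $\{V\le R\}$. By \eqref{eq:mom}, this exception has probability at most $Cke^{V(x)-R/2}\le Cke^{-R/4}$. The expected distance at time $k$ is therefore at most
$$
(1-c)^{\lfloor k/(2T)\rfloor}+Cke^{-R/4}\le Ce^{-c\sqrt k}.
$$
Since $|1/g_k(z)-1/g_k(z')|\le C\mathsf{d}(z,z')$, the result follows.
\end{proof}

\section{Coupling Euler Approximations}\label{app:euler}

It remains to estimate the coupled schemes over one observation interval. Let $P_l$ be the transition kernel of the level $l$ scheme over unit time.

\begin{lemma}\label{lem:step}
There are constants $l_0\ge1$ and $\alpha\in(0,1)$ such that the following hold for all levels at least $l_0$.
\begin{itemize}
\item[(i)] $P_l(e^V)\le Ce^{\alpha V}$.
\item[(ii)] For either choice of $\bar\PP$, there are $\cF_j$-measurable $\zeta_j\ge|e_j|$ with $|r_j|\le C(\zeta_j+\zeta_j^2)$ and
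\begin{align*}
\bar\E[|e_j|^q\,|\,\cF_{j-1}]&\le(4G)^{-2}|e_{j-1}|^q+C\iota h^{q/2}V(\bar X_{j-1})^q,\\
\bar\E[\zeta_j^q\,|\,\cF_{j-1}]&\le C|e_{j-1}|^q+C\iota h^{q/2}V(\bar X_{j-1})^q .
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
(i) For small $h$, Assumption \ref{ass:diff} gives $V(x+ha(x))^2\le(1-2ch)V(x)^2+Ch$. Hence $V(x+ha(x))\le(1-ch)V(x)+Ch$. The Hessian of $V$ is bounded, so the Gaussian increment adds at most $Ch$ to the mean of $V$. Since $V$ is $1$-Lipschitz and $b$ is bounded, \eqref{eq:gauss} gives
$$
\E e^{sV(X_h)}\le\exp\{s(1-ch)V(x)+Ch\},\qquad 0\le s\le1 .
$$
Iterating $1/h$ times proves (i) with $\alpha=e^{-c}$.

(ii) It suffices to take $j=1$ and fixed starting points. Extend the Gaussian increments to a Brownian motion $\bar W$, and the other increments by $dW=dW'+u\,dt$, with $u$ piecewise constant. Let $s$ and $s'$ be the last grid points at or before $t$ at levels $l$ and $l'$. Then $de_t=A_t\,dt+\Sigma_t\,d\bar W_t$, where
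$$
A_t=a(X_s)-a(X'_{s'})-b(z)\Gamma e_s,\qquad \Sigma_t=b(X_s)-b(X'_{s'}).
$$
Here $z=X_s$ under $\PP'$ and $z=X'_{s'}$ under $\PP$.

Put $\delta_t=|e_t-e_s|+|X'_s-X'_{s'}|$. The Burkholder and Gronwall inequalities give, for $t\le1$,
\begin{equation}\label{eq:incr}
\bar\E\delta_t^q\le Ch^{q/2}\{|e_0|^q+\iota V(\bar x)^q\}.
\end{equation}
For $\iota=0$ this holds because $s=s'$ and $|A_t|+|\Sigma_t|\le C|e_s|$. For $\iota=1$ it holds because the coefficients of $(X,X')$ grow at most linearly and $|x|+|x'|\le2|\bar x|+|e_0|$.

Applying (A2) at $(X_s,X_s',z)$ gives
$$
\langle e_t,A_t\rangle+\tfrac{q-1}2|\Sigma_t|^2\le-\lambda|e_t|^2+C\delta_t|e_t|+C\delta_t^2 .
$$
By It\^o's formula and Young's inequality,
$$
\frac d{dt}\bar\E|e_t|^q\le-\tfrac34q\lambda\,\bar\E|e_t|^q+C\bar\E\delta_t^q .
$$
With \eqref{eq:incr}, this yields
$$
\bar\E|e_t|^q\le(e^{-3q\lambda t/4}+Ch^{q/2})|e_0|^q+C\iota h^{q/2}V(\bar x)^q,\qquad t\le1 .
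$$
Since $e^{-3q\lambda/4}\le(4G)^{-3}$, the first bound holds for $l_0$ large.

Finally, set
$$
\zeta_1=|e_1|+\Big|\int_0^1\langle u,d\bar W\rangle\Big|+\Big(\int_0^1|u|^2dt\Big)^{1/2}.
$$
The sum over $i$ in \eqref{eq:r} equals $-\int_0^1\langle u,d\bar W\rangle\pm\frac12\int_0^1|u|^2dt$, with the plus sign under $\PP$. Together with (A1), this gives $|r_1|\le C(\zeta_1+\zeta_1^2)$. The moment bound on $\zeta_1$ follows from $|u_t|\le C|e_s|$ and the Burkholder inequality.
\end{proof}

Part (i) has two consequences that were used above. Starting from $x$, let $\Xi=(V(X_1)-\alpha V(x))_+$. Then
\begin{equation}\label{eq:lin}
V(X_1)\le\alpha V(x)+\Xi,\qquad \E e^{\Xi}\le C .
\end{equation}
Choose $s_0\ge1$ with $\{(1+\alpha)/2\}^{s_0}\le1/(8G)$. By (i), and by Minkowski's inequality applied to \eqref{eq:lin},
\begin{equation}\label{eq:drift}
P_lU\le\frac{U}{8G}+C_U\qquad\text{for }U=e^V\text{ and }U=V^s,\ s\ge s_0 .
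\end{equation}

\begin{thebibliography}{99}

\bibitem{andrieu} Andrieu, C., Doucet, A. \& Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, 72, 269--342.

\bibitem{av} Andrieu, C. \& Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. \emph{Ann. Appl. Probab.}, 25, 1030--1077.

\bibitem{bak} Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{J. Complexity}, 31 (2015), 502--516.

\bibitem{bal} Ballesio, M., Jasra, A., von Schwerin, E. \& Tempone, R. (2020). A Wasserstein coupled particle filter for multilevel estimation. arXiv:2004.03981.

\bibitem{chada} Chada, N. K., Franks, J., Jasra, A., Law, K. J. H. \& Vihola, M. (2021). Unbiased inference for discretely observed hidden Markov model diffusions. \emph{SIAM/ASA J. Uncertain. Quantif.}, 9. Numbering follows the preprint arXiv:1807.10259.

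\bibitem{delm} Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.

\bibitem{dg} Del Moral, P. \& Gerber, M. (2026). A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587.

\bibitem{rk} Del Moral, P., Hu, S., Jasra, A., Ruzayqat, H. \& Wang, X. (2023). Bayesian parameter inference for partially observed diffusions using multilevel stochastic Runge--Kutta methods. arXiv:2309.13557.

\bibitem{fg} Fang, W. \& Giles, M. B. (2019). Multilevel Monte Carlo method for ergodic SDEs without contractivity. \emph{J. Math. Anal. Appl.}, 476, 149--176.

\bibitem{geyer} Geyer, C. J. (1991). Markov chain Monte Carlo maximum likelihood. \emph{Proc. 23rd Symposium on the Interface}, 156--163.

\bibitem{giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 607--617.

\bibitem{hms} Hairer, M., Mattingly, J. C. \& Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Relat. Fields}, 149, 223--259.

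\bibitem{hqs} Hoang, V. H., Quek, J. H. \& Schwab, C. (2020). Analysis of a multilevel Markov chain Monte Carlo finite element method for Bayesian inversion of log-normal diffusions. \emph{Inverse Problems}, 36, 035021.

\bibitem{jklz} Jasra, A., Kamatani, K., Law, K. J. H. \& Zhou, Y. (2017). Bayesian static parameter estimation for partially observed diffusions via multilevel Monte Carlo. arXiv:1701.05892.

\bibitem{jy} Jasra, A. \& Yu, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.

\bibitem{ols} Olsson, J., Capp\'e, O., Douc, R. \& Moulines, E. (2008). Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. \emph{Bernoulli}, 14, 155--179.

\bibitem{rg} Rhee, C.-H. \& Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 1026--1043.

\bibitem{snj} Saporiti, R., Nobile, F. \& Jasra, A. (2026). Multilevel Markov chain Monte Carlo for a class of partially observed diffusions with noiseless observations. arXiv:2612.00241.

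\bibitem{vhf} Vihola, M., Helske, J. \& Franks, J. (2020). Importance sampling type estimators based on approximate marginal Markov chain Monte Carlo. \emph{Scand. J. Statist.}, 47, 1339--1376.

\bibitem{whiteley} Whiteley, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, 23, 2500--2537.

\end{thebibliography}

\end{document}
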